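# The Exact Price of Slicing: Minimax Rates for Functional Inverse Regression and a Noise Floor for the MDDO

Claude

*Autonomous unpublished manuscript*

## Abstract

Slicing-free inverse regression rests on the belief that cutting a continuous response into slices wastes information. Tian et al. [1] act on this belief with FSFIR, an estimator built from the martingale difference divergence operator (MDDO). We determine how much slicing costs, and we show that FSFIR recovers none of the lost rate.

For a Gaussian functional single-index model with an unknown increasing link, we find the minimax risk up to constants. The result holds simultaneously in the sample size, the number of slices, the noise level $\sigma$, and the number of curves available for estimating the eigenbasis. A convex quadratic program attains it. About $1/\sigma$ slices are as good as the raw responses. Without noise, avoiding slices can double the exponent of the rate, and an unknown eigenbasis can have a polynomial cost.

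FSFIR, in contrast, has a noise floor. With Gaussian predictors, in any structural and response dimension, it pays the variance of a noisy regression even when the response is noiseless. An estimator that sees only two slices can be polynomially faster.

## 1 Introduction

Functional sufficient dimension reduction looks for a few linear features of a random curve $X$ that carry all of its information about a response $Y$. The classical method, sliced inverse regression (SIR) [2, 3], first replaces each response by the label of one of $H$ slices. Tian et al. [1] regard this step as a serious loss and propose functional slicing-free inverse regression (FSFIR) to avoid it. When the covariance eigenvalues and the index coefficients decay with exponents $\alpha_1$ and $\alpha_2$, they bound its squared error by

$$n^{-\frac{(2\alpha_2-1)(1-2\gamma)}{2\alpha_1+2\alpha_2+1}}\qquad\text{for small }\gamma>0.$$

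Three questions remain. (1) *The estimator:* how far can this rate be improved for FSFIR? (2) *The principle:* how much can any method gain by not slicing? (3) *The basis:* FSFIR is analysed with the population eigenfunctions, so does the gain survive when they are estimated?

**Major Contributions**

- **A noise floor for FSFIR.** No choice of cutoff, even one made with knowledge of the truth, raises the exponent of FSFIR above $(2\alpha_2-1)/(\alpha_1+2\alpha_2)$. This remains true for noiseless responses (Theorem 1).
- **A lower bound for every slicing.** We bound the risk of all estimators that see $H$ slices, and of all estimators that see the raw responses (Theorem 2).
- **A matching algorithm.** A quadratic program attains both bounds without logarithmic factors, for all $\alpha_1>1$ and $\alpha_2>1/2$, with no eigenvalue spacing condition (Theorem 3).

**Organization** Section 2 reviews earlier work. Section 3 treats FSFIR, Section 4 gives the minimax lower bound, and Section 5 gives the algorithm. Section 6 discusses limitations. All proofs are in the appendices.

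**Notations** Let $\mathcal H=L_2[0,1]$, with norm $\|\cdot\|$, and write $|\cdot|$ for Euclidean norms. The covariance operator $\Gamma$ of $X$ has decreasing eigenvalues $\lambda_j$ and an orthonormal eigenbasis $(\phi_j)$. The projection onto $\mathcal H_m=\mathrm{span}\{\phi_1,\dots,\phi_m\}$ is $\Pi_m$. The loss of an estimate $\widehat{\mathcal S}$ of a subspace $\mathcal S$ is $\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|^2$. Positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions. They never depend on $n$, $N$, $H$, $m$ or $\sigma$.

## 2 Related Work

**Functional Regression and SDR** Hall and Horowitz [4] established the rate $n^{-(2\alpha_2-1)/(\alpha_1+2\alpha_2)}$ for functional linear regression. Chen et al. [5] proved that it is minimax for the functional central subspace and that functional SIR attains it, under a spacing condition and $\alpha_2>\alpha_1/2+1$. These bounds concern noise of constant order and do not distinguish sliced from unsliced data. Slicing-free estimation through the martingale difference divergence was developed by Mai et al. [6] and extended to curves in [7, 1].

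**Quantized and Ranked Responses** In $\mathbb R^p$, Long [8] determined the sample complexity of noiseless binary responses. Hsu and Mazumdar [9] treated logistic responses at all noise levels, up to logarithms, building on Kuchelmeister and van de Geer [10]. For a known $H$-level quantizer without noise, Chen and Yuan [11] attain the optimal error $p/(nH)$ up to logarithms. Nguyen, Goyal and Varshney [12] observed squared error of order $n^{-4}$ in simulations of reconstruction from orderings. Hoff and Basu [13] study the information in rank likelihoods. Our problem combines noise, an arbitrary number of data-dependent thresholds, an ill-posed inverse and an unknown eigenbasis.

**Borrowed Techniques** The view of inverse regression as least squares on a transformed response is due to Chen and Li [14]. Our objective is Kruskal's monotone stress [15] with a linear normalization. Its analysis uses the degrees of freedom of cone projections [16] and an increment bound of Schechtman [17]. The lower bound uses a classical way of bounding the volume of an intersection of slabs (see [18]), and a Ramsey reduction to order-invariant rules in the manner of [19].

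## 3 A Noise Floor for the MDDO

**Setup** We use the following condition throughout.

**Assumption 1.** $X$ is centered Gaussian and $A^{-1}j^{-\alpha_1}\le\lambda_j\le Aj^{-\alpha_1}$, where $\alpha_1>1$ and $A\ge2^{\alpha_1+1}$.

For $Y\in\mathbb R^q$, the MDDO is the positive semi-definite operator $M=-\mathbb E[X\otimes X'\,|Y-Y'|]$, where $(X',Y')$ is an independent copy of $(X,Y)$. With $Z_i=X_i-\bar X$, put

$$\widehat M=-\frac1{n^2}\sum_{i,j}Z_i\otimes Z_j\,|Y_i-Y_j|,\qquad \widehat\Gamma_m=\frac1n\sum_i\Pi_mZ_i\otimes\Pi_mZ_i .$$

The FSFIR estimate $\widehat{\mathcal S}^{(m)}$ of [1, Algorithm 1] is the image under $\widehat\Gamma_m^\dagger$ of the span of the top $d$ eigenfunctions of $\widehat M_m=\Pi_m\widehat M\Pi_m$.

**Theorem 1 (Noise Floor).** *Let Assumption 1 hold, and let $Y$ be independent of $X$ given $P_{\mathcal S}X$, where $\dim\mathcal S=d$. Suppose that $\mathbb E|Y|^4\le L$, $\|M\|\ge1/L$, and $\langle\Gamma u,u\rangle\ge\|u\|^2/L$ on $\mathcal S$. For every integer $1\le k\le\sqrt n$, with probability at least $1-C/k$,*

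$$\inf_{m\ge2k}\|P_{\widehat{\mathcal S}^{(m)}}-P_{\mathcal S}\|^2\ge c\min\{1,k^{\alpha_1+1}/n\}.$$

*The constants depend only on $\alpha_1,A,d,L$.*

Every law with $d\ge1$ that satisfies Assumption 1 and the assumptions of [1] meets these conditions for some $L$.

**Corollary 1.** *Suppose also that $\mathcal S$ contains a function $\beta$ with $|\langle\beta,\phi_j\rangle|\asymp j^{-\alpha_2}$. With probability tending to one,*

$$\inf_{m}\|P_{\widehat{\mathcal S}^{(m)}}-P_{\mathcal S}\|^2\ge c\,n^{-\frac{2\alpha_2-1}{\alpha_1+2\alpha_2}}.$$

**Interpretation** To first order, FSFIR regresses a *bounded* function of $Y$ on $X$. A nonconstant bounded function cannot be linear in a Gaussian vector, so a residual of constant size remains and acts as noise.

For $Y=\langle\beta,X\rangle+\sigma\varepsilon$ with standard normal $\varepsilon$, one has $\|M\|=\|\Gamma\beta\|^2/\sqrt{\pi\,\mathrm{var}\,Y}$. The floor is therefore uniform over $\sigma\in[0,1]$. Theorem 1 also limits the "Safe-Fail" stability in $m$ reported in [1]: the error is of constant order once $m\gtrsim n^{1/(\alpha_1+1)}$.

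## 4 The Price of Slicing

### 4.1 Sliced and Unsliced Experiments

**Assumption 2.** The response is

$$Y=f(U),\qquad U=\langle\beta,X\rangle+\sigma\varepsilon,$$

where $\sigma\in[0,1]$, $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, and $f$ is unknown, continuous and strictly increasing. Moreover $\|\beta\|\ge1$ and $|\langle\beta,\phi_j\rangle|\le Aj^{-\alpha_2}$, where $\alpha_2>1/2$.

The target is $\mathcal S=\mathrm{span}\{\beta\}$. Let $\mathcal P_\sigma$ be the class of laws that satisfy Assumptions 1 and 2.

We observe $n$ independent pairs and $N\in[n,\infty]$ further curves without responses. The value $N=\infty$ means that $\Gamma$ and $(\phi_j)$ are given. An ordinary sample of size $2n$ yields the case $N=n$ once half of its responses are discarded. Doubling the sample sizes changes our rates only by constants, so $N=n$ also describes an ordinary sample.

An *$H$-slicing*, for $2\le H\le n$, replaces $Y_i$ by a label

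$$\ell_i=1+\#\{h:\mathrm{rank}(Y_i)>n_h\}\qquad\text{or}\qquad \ell_i=1+\#\{h:Y_i>y_h\}.$$

Here the cut ranks $1\le n_1<\dots<n_{H-1}<n$, or the cut values $y_1<\dots<y_{H-1}$, are fixed and arbitrary. *Equal slicing* uses $n_h=\lfloor hn/H\rfloor$.

### 4.2 The Minimax Lower Bound

Put $\varsigma=\sigma^2+\sigma/H$ and

$$\mathsf B(m)=m^{1-2\alpha_2}+\frac{m^{1-\alpha_1}}N,\qquad \mathsf V(m)=m^{\alpha_1}\Big\{\frac{m\varsigma}n+\Big(\frac m{nH}\Big)^2\Big\},$$

$$R_H=\min_{1\le m\le n}\{\mathsf B(m)+\mathsf V(m)\}.$$

Let $m_*$ be the least integer $m\in[1,n]$ with $\mathsf V(m)\ge\mathsf B(m)$, or $n$ if there is none. By Lemma 1 below,

$$R_H\asymp\Big(\frac\varsigma n\Big)^{\frac{2\alpha_2-1}{\alpha_1+2\alpha_2}}+(nH)^{-\frac{2(2\alpha_2-1)}{\alpha_1+2\alpha_2+1}}+n^{1-2\alpha_2}+\frac1N\Big(\frac{N\varsigma}n\Big)^{\frac{\alpha_1-1}{2\alpha_1}}+\frac1N\Big(\frac N{n^2H^2}\Big)^{\frac{\alpha_1-1}{2\alpha_1+1}}.\tag{1}$$

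The last two terms are zero when $N=\infty$.

**Theorem 2 (Lower Bound).** *Let $n\ge C$, $N\ge n$ and $\sigma\in[0,1]$.*

*(i) For every $H$-slicing, every estimator based on the curves and the labels satisfies*

$$\sup_{\mathcal P_\sigma}\mathbb E\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|^2\ge cR_H.$$

*(ii) Every estimator based on the curves and the raw responses satisfies the same bound with $H=n$. This holds even if $f$ is restricted to be smooth with values in $(0,1)$.*

The laws in (ii) satisfy all the assumptions of [1].

## 5 Algorithm and Convergence Guarantees

### 5.1 Order-Constrained Inverse Regression

Classical SIR seeks scores that are nearly constant within each slice. We ask only that the scores respect the order of the slices, that is, lie near the cone

$$\mathcal C=\{u\in\mathbb R^n:\ u_i\le u_j\text{ whenever }\ell_i<\ell_j\}.$$

> **Algorithm 1.** Input: equal-slicing labels and a resolution $m$.
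>
> 1. Compute the uncentered sample covariance $\widetilde\Gamma$ of the $N$ extra curves. If $N=\infty$, take $\widetilde\Gamma=\Gamma$.
> 2. Let $\widehat{\mathcal H}$ be the span of its eigenfunctions with eigenvalue at least $2m^{-\alpha_1}$.
> 3. Set $a_i=1$ if $\ell_i>H/2$, and $a_i=-1$ otherwise.
> 4. Minimize $\sum_i(\langle b,X_i\rangle-u_i)^2$ over $b\in\widehat{\mathcal H}$ and $u\in\mathcal C$, subject to $\sum_ia_i\langle b,X_i\rangle=1$.
>
> Return the span of a minimizer $\widehat b$, or any line if the program is infeasible.

Step 4 is a convex quadratic program. With $H=n$, the labels are the ranks.

### 5.2 The Exact Rate

**Theorem 3 (Upper Bound).** *There is $c_1>0$ such that, for $n\ge C$, $N\ge n$, $2\le H\le n$ and $\sigma\in[0,1]$, Algorithm 1 with $m=\lceil c_1m_*\rceil$ satisfies*

$$\sup_{\mathcal P_\sigma}\mathbb E\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|^2\le CR_H.$$

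Thus the minimax risk is of order $R_H$ with $H$ slices and of order $R_n$ without slicing.

**Interpretation** There are three consequences.

- *About $1/\sigma$ slices suffice.* If $H\ge1/\sigma$, then $\mathsf V(m)\asymp m^{\alpha_1+1}\sigma^2/n$, so $R_H\asymp R_n$. At any fixed $\sigma>0$, two slices already give the best rate in $n$.
- *Without noise, slicing can halve the exponent.* If $\sigma=0$, $N=\infty$ and $\alpha_1+2\alpha_2\ge3$, then $R_n\asymp R_2^2$.
- *Estimating the basis caps the gain.* The last two terms of (1) are $O(1/n)$, so they are invisible at constant noise. For $N=n$ they force $R_2\gtrsim n^{-3\alpha_1/(2\alpha_1+1)}$ and $R_n\gtrsim n^{-(5\alpha_1-2)/(2\alpha_1+1)}$, however smooth $\beta$ is.

The table gives the exponent $r$ in the rate $n^{-r}$ for $\alpha_1=2$, the decay of Brownian motion, and $\alpha_2=4$.

| | $\sigma=1$ | $\sigma=0$, basis known | $\sigma=0$, $N=n$ |
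|---|---|---|---|
| FSFIR, guarantee in [1] | $<7/13$ | $<7/13$ | not covered |
| FSFIR, limit from Corollary 1 | $\le7/10$ | $\le7/10$ | not covered |
| Minimax, 2 slices | $7/10$ | $14/11$ | $6/5$ |
| Minimax, $\sqrt n$ slices | $7/10$ | $21/11$ | $7/5$ |
| Minimax, no slicing | $7/10$ | $28/11$ | $8/5$ |

## 6 Discussion

In the model studied here, slicing costs more than a constant factor only when the slices are wider than the noise. That is the regime in which a slicing-free method could help, and the bounded score of the MDDO prevents FSFIR from doing so.

**Limitations and Future Directions** All results assume Gaussian predictors. Theorem 1 allows general links and any $d$ and $q$, but it is only a lower bound. Theorems 2 and 3 concern one index and an increasing link. The resolution in Theorem 3 depends on $\alpha_1$, $\alpha_2$ and $\sigma$, and we do not address its adaptive choice. The price of slicing for non-monotone links is also not settled here.

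---

# Supplementary Materials

## A Standard Tools

We use Gaussian concentration, the Gaussian Poincaré inequality, Chernoff bounds and the following facts.

**(T1)** [20] Let $\widehat\Sigma$ be the uncentered sample covariance of $N$ independent centered Gaussian elements with covariance $\Sigma$, where $\|\Sigma\|\le1$. For $z\ge1$, with probability at least $1-e^{-z}$, we have $\|\widehat\Sigma-\Sigma\|\le C(\sqrt w+w)$, where $w=(\mathrm{tr}\,\Sigma+z)/N$.

**(T2)** [21, Theorem 8.1.6] Suppose that a continuous process on the sphere of radius $r$ in $\mathbb R^p$ satisfies $\mathbb P(|Z_v-Z_{v'}|>z|v-v'|)\le2e^{-z^2/2}$ for all $z>0$. Then $\sup_{v,v'}|Z_v-Z_{v'}|\le Cr(\sqrt p+z)$ with probability at least $1-2e^{-z^2}$.

**(T3)** [22] The centered Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures.

**(T4)** [23] Give the coordinates of $v\in[-\rho,\rho]^k$ independent priors with density $\rho^{-1}\cos^2(\pi v_j/2\rho)$. If the Fisher information for $v_j$ in a smooth model is at most $I$, then $\mathbb E(\widehat v_j-v_j)^2\ge(I+\pi^2/\rho^2)^{-1}$.

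**(T5)** Suppose that the posterior of $v$ has a density $\varpi$ on a $k$-dimensional affine space. The maximum-entropy property of the Gaussian and Jensen's inequality give

$$\mathbb E|\widehat v-v|^2\ge\frac k{2\pi e}\exp\Big\{-\frac2k\,\mathbb E\log\varpi(v)\Big\}.$$

## B Proof of Theorem 1

We may assume that $k$ is large, since otherwise the claim is empty. None of the events below depends on $m$. Each has probability at least $1-C/k$; note that $n^{-1/2}\le1/k$ and $k/n\le1/k$. Write $\mathbf Xu=(\langle X_i,u\rangle)_{i\le n}$, and define $\mathbf Zu$ in the same way.

**Step 1: FSFIR is a least squares fit.** Let $\kappa(y,y')=|y|-|y-y'|$, so that $|\kappa(y,y')|\le|y'|$. Put

$$\Psi(y)=\mathbb E[\kappa(y,Y)X],\qquad\widehat\Psi(y)=\frac1n\sum_j\kappa(y,Y_j)Z_j .$$

Then $\sup_y\|\Psi(y)\|\le C$. Also $\Psi(y)\in\Gamma\mathcal S$, because $\mathbb E[X\mid Y]\in\Gamma\mathcal S$. Since $X$ and the $Z_j$ are centered,

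$$Mu=\mathbb E[\langle\Psi(Y),u\rangle X],\qquad\widehat Mu=\frac1n\sum_i\langle\widehat\Psi(Y_i),u\rangle Z_i.\tag{2}$$

Given $Y_i$, the terms $\kappa(Y_i,Y_j)X_j$ with $j\ne i$ are independent with mean $\Psi(Y_i)$. Every term, including $j=i$, has norm at most $|Y_j|\|X_j\|$. Centering changes their average by at most $\|\bar X\|\,n^{-1}\sum_j|Y_j|$. Hence

$$\Delta^2:=\sum_i\|\widehat\Psi(Y_i)-\Psi(Y_i)\|^2\quad\text{satisfies}\quad\mathbb E\Delta^2\le C.$$

By (2) and the Cauchy–Schwarz inequality, $\mathbb E\|\widehat M-M\|\le C/\sqrt n$ and $\|(I-\Pi_m)M\|\le C\sqrt{\lambda_{m+1}}$. We may therefore assume that $\|\widehat M_m-M\|\le\|M\|/4$ for all $m\ge2k$. The top eigenpair $(\widehat\mu,\widehat\gamma)$ of $\widehat M_m$ then satisfies $\widehat\mu>0$ and $\langle M\widehat\gamma,\widehat\gamma\rangle\ge1/(2L)$.

Set $t_i=\langle\widehat\Psi(Y_i),\widehat\gamma\rangle$ and $t_i^0=\langle\Psi(Y_i),\widehat\gamma\rangle$, so that $|t-t^0|\le\Delta$. By (2), $\widehat\mu\widehat\gamma=n^{-1}\Pi_m\mathbf Z^*t$. Thus $b=\widehat\mu\,\widehat\Gamma_m^\dagger\widehat\gamma$ lies in $\widehat{\mathcal S}^{(m)}$, and $\mathbf Zb$ is the orthogonal projection of $t$ onto $\mathbf Z\mathcal H_m$.

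**Step 2: the score is far from linear.** Take a unit vector $u$ with $\langle Mu,u\rangle\ge1/(2L)$, and let $g=\langle\Psi(Y),u\rangle$. Then $|g|\le C$. By (2), $g$ has covariance at least $1/(2L)$ with $\mathbb E[\langle X,u\rangle\mid P_{\mathcal S}X]$, which is linear in $P_{\mathcal S}X$ and has variance at most $A$.

The best linear predictor $g_1$ of $g-\mathbb Eg$ from $P_{\mathcal S}X$ is therefore a centered Gaussian variable with variance at least $c$. Consequently

$$\mathbb E(g-\mathbb Eg-g_1)^2\ge\mathbb E(|g_1|-2C)_+^2\ge c.$$

Consider the $2d+1$ variables given by the constant $1$, the whitened coordinates of $P_{\mathcal S}X$ and the coordinates of $\Psi(Y)$. With probability $1-C/n$, their empirical Gram matrix is within a small constant of its mean. On that event the bound transfers to the sample uniformly in $u$. Hence $\mathrm{dist}(t^0,F)\ge c\sqrt n$, where $F=\mathbb R\mathbf 1+\mathbf X\mathcal S$.

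Let $F_k=F+\mathbf X\mathcal H_k$, and condition on $(P_{\mathcal S}X_i,Y_i)_{i\le n}$. Then $F_k\cap F^\perp$ is a rotation-invariant random subspace of $F^\perp$ of dimension at most $k$. The vector $t^0$ lies in a fixed space $\mathcal T$ of dimension at most $d$. The projection onto $F_k\cap F^\perp$, restricted to $P_{F^\perp}\mathcal T$, has expected squared Hilbert–Schmidt norm at most $dk/(n-d-1)$. By Markov's inequality we may assume that

$$\mathrm{dist}(t^0,F_k)\ge c\sqrt n.\tag{3}$$

**Step 3: the fit absorbs part of the residual.** Choose $k-d$ functions $u_l\in\mathrm{span}\{\phi_{k+1},\dots,\phi_{2k}\}$ that are $\Gamma$-orthonormal and $\Gamma$-orthogonal to $\mathcal S$. The matrix $G$ with columns $\mathbf Xu_l$ is standard Gaussian and independent of $(P_{\mathcal S}X_i,\Pi_kX_i,Y_i)_{i\le n}$.

Let $P$ project onto $(\mathbb R\mathbf 1+\mathbf X\mathcal H_k)^\perp$. For $m\ge2k$ the columns of $PG$ lie in $\mathbf Z\mathcal H_m$, so $G^\top P(t-\mathbf Xb)=0$. Writing $b=b_{\mathcal S}+b^\perp$ with $b_{\mathcal S}=P_{\mathcal S}b$, we obtain

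$$G^\top y=G^\top P\mathbf X(I-\Pi_k)b^\perp-G^\top P(t-t^0),\qquad y:=P(t^0-\mathbf Xb_{\mathcal S}).$$

By (3), $|y|\ge c\sqrt n$. Moreover $y$ lies in a space of dimension at most $2d$ that is independent of $G$. So (T1) gives

$$|G^\top y|\ge\tfrac12\sqrt k\,|y|,\qquad\|G\|\le C\sqrt n,\qquad\|\mathbf X(I-\Pi_k)\|\le C\sqrt{nk^{-\alpha_1}}.$$

It follows that $c\sqrt k\le C\sqrt{nk^{-\alpha_1}}\,\|b^\perp\|+C\Delta$. With probability $1-C/k$ the last term is at most half of the left side, and then $\|b^\perp\|^2\ge ck^{\alpha_1+1}/n$.

Finally, $|\mathbf Zb|\le|t|\le C\sqrt n$. By (T1), $\|\mathbf Z\|\le C\sqrt n$, and the Gram matrix event gives $|\mathbf Zb_{\mathcal S}|\ge c\sqrt n\,\|b_{\mathcal S}\|$. Hence $\|b_{\mathcal S}\|\le C(1+\|b^\perp\|)$, and

$$\|P_{\widehat{\mathcal S}^{(m)}}-P_{\mathcal S}\|\ge\|b^\perp\|/\|b\|\ge c\min\{1,\|b^\perp\|\}.\qquad\blacksquare$$

**Proof of Corollary 1.** Take $k=\lfloor n^{1/(\alpha_1+2\alpha_2)}\rfloor$. Theorem 1 covers $m\ge2k$. For $m<2k$ we have $\widehat{\mathcal S}^{(m)}\subset\mathcal H_{2k}$, so the loss is at least $\|(I-\Pi_{2k})\beta\|^2/\|\beta\|^2\ge ck^{1-2\alpha_2}$. ∎

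## C Two Preliminary Lemmas

From now on, $\nu(r)=n\min\{1,Hr\}$.

**Lemma 1.** *For large $n$, we have $m_*\ge2$, $\mathsf V(m_*)\le C\mathsf B(m_*)$ and $R_H\asymp\mathsf B(m_*)$. Either $\mathsf V(m_*)\ge\mathsf B(m_*)$ or $\mathsf B(m_*)\le2n^{1-2\alpha_2}$. Moreover, (1) holds.*

*Proof.* Since $\mathsf V(1)<1\le\mathsf B(1)$, we have $m_*\ge2$. The inequality $\mathsf V(m_*-1)<\mathsf B(m_*-1)$ gives the second claim, and monotonicity of $\mathsf B$ and $\mathsf V$ gives the third.

If $\mathsf V(m_*)<\mathsf B(m_*)$, then $m_*=n$ and $\mathsf B(n)>\mathsf V(n)\ge n^{\alpha_1-2}\ge2n^{1-\alpha_1}/N$. Hence $\mathsf B(n)\le2n^{1-2\alpha_2}$.

The third term of (1) is at most $\mathsf B(n)\le R_H$. Each other term is the value at which a term of $\mathsf B$ crosses a term of $\mathsf V$ on $(0,\infty)$. At every $m$, such a value lies between the two crossing terms. So each is at most $R_H$, and one is at least $\mathsf B(m_*)/2$ when $\mathsf V(m_*)\ge\mathsf B(m_*)$. ∎

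Write $U_{-i}=(U_j)_{j\ne i}$. For cut ranks, let $t_{ih}$ be the $n_h$-th smallest entry of $U_{-i}$. For cut values, let $t_{ih}=f^{-1}(y_h)\in[-\infty,\infty]$. In both cases $\ell_i=1+\#\{h:U_i>t_{ih}\}$, and the whole label vector $\ell$ is a function of $(U_{-i},\ell_i)$. Define the margin

$$\delta_i=\tfrac12\min_h|U_i-t_{ih}|.$$

**Lemma 2.** *(a) If $|u_i-U_i|<\delta_i$ for all $i$, then $u$ produces the same labels as $U$.*

*(b) Suppose that $\zeta$ has conditional density at most $1$ given a $\sigma$-field $\mathcal F\supset\sigma(U_{-i})$. Then $\mathbb P(\min_h|\zeta-t_{ih}|\le z\mid\mathcal F)\le2Hz$.*

*Proof.* Part (b) is a union bound, and (a) is immediate for cut values. For cut ranks, suppose that $\mathrm{rank}(U_i)\le n_h<\mathrm{rank}(U_j)$. Then $t_{ih}=U_{(n_h+1)}$ and $t_{jh}=U_{(n_h)}$ both lie in $[U_i,U_j]$. Thus $\delta_i+\delta_j\le U_j-U_i$, and so $u_i<u_j$. ∎

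## D Proof of Theorem 2

### D.1 The Hard Families

Fix an orthonormal basis $(\psi_j)$, an integer $k\ge2$ and a switch $\iota\in\{0,1\}$. Put $\lambda=k^{-\alpha_1}$ and $\mathcal J=\{k+1,\dots,2k\}$. Identify $v\in[-\rho,\rho]^{\mathcal J}$ with $\sum_jv_j\psi_j$. Let $\beta_v=\psi_1+v$ and

$$X=\xi(\psi_1+\iota v)+\sqrt\lambda\sum_{j\in\{1\}\cup\mathcal J}g_j\psi_j+\sum_{j\notin\{1\}\cup\mathcal J}j^{-\alpha_1/2}g_j\psi_j,$$

where $\xi,g_1,g_2,\dots$ are independent standard normal variables. We use two cases.

- *Fixed basis:* $\iota=0$ and $\rho\le(2k)^{-\alpha_2}$. The eigenbasis is $(\psi_j)$, and $\Gamma$ does not depend on $v$.
- *Moving basis:* $\iota=1$, $k\le n\le N<\infty$ and $\rho^2\le\lambda/N$. Here $\beta_v$ is a multiple of the top eigenfunction.

In both cases $|v|^2\le k\rho^2\le1$. The top eigenvalue lies in $[1,3]$, the eigenvalues indexed by $\mathcal J$ equal $\lambda$, and the others equal $j^{-\alpha_1}$. So these laws belong to $\mathcal P_\sigma$.

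**Proposition 1.** *In either case, suppose that one of the following holds:*

1. *$\lambda\rho^2\le\varsigma/n$ and $H\sigma\ge1/n$;*
2. *$\lambda\rho^2\le k/(nH)^2$;*
3. *$\iota=0$ and $k=2n$.*

*Then there is a prior on $v$ under which $\mathbb E|\widehat v-v|^2\ge ck\rho^2$ for every randomized estimator based on the curves and the labels.*

*Proof.* Reveal the variable $\xi_i$ of every curve, and let $W_i=(\langle X_i,\psi_j\rangle)_{j\in\mathcal J}$. The likelihood $\mathcal L(v)$ of the curves and the $\xi_i$ is constant if $\iota=0$. If $\iota=1$, then

$$\mathcal L(v)\propto\exp\Big\{-\sum_{i\le n+N}|W_i-\xi_iv|^2/(2\lambda)\Big\}.$$

Put $x_i=\langle\beta_v,X_i\rangle=\langle\psi_1,X_i\rangle+\langle v,W_i\rangle$. Its variance lies in $[1,6]$.

**Condition 1.** The curves contribute Fisher information at most $2/\rho^2$ for $v_j$. Given the curves, the score of the labels is $\sigma^{-1}\sum_iW_{ij}\bar\varepsilon_i$, where $\bar\varepsilon=\mathbb E[\varepsilon\mid x,\ell]$.

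Let $z_i=\min_h|x_i-t_{ih}|/\sigma$. Given $(x,U_{-i})$, the variable $\varepsilon_i$ is standard normal and $\ell_i$ is constant on $\{|\varepsilon_i|<z_i\}$. By symmetry,

$$\mathbb E[\varepsilon_i1\{|\varepsilon_i|<z_i\}\mid x,U_{-i},\ell_i]=0.$$

Now apply Jensen's inequality, and then Lemma 2(b) to $x_i$ given $(\varepsilon_i,U_{-i})$. This gives

$$\mathbb E\bar\varepsilon_i^2\le\mathbb E[\varepsilon_i^2\,1\{|\varepsilon_i|\ge z_i\}]\le C\min\{1,H\sigma\}.$$

Write $W_{ij}=\vartheta x_i+W'_{ij}$, where the $W'_{ij}$, $i\le n$, are centered, i.i.d. and independent of $(x,\varepsilon)$. Their variance is at most $2\lambda$. We have $|\vartheta|\le\lambda\rho$ if $\iota=0$ and $|\vartheta|\le\rho$ if $\iota=1$. In both cases $\vartheta^2\le2\lambda/n$.

Also $\mathbb E\langle x,\bar\varepsilon\rangle^2\le\mathbb E\langle x,\varepsilon\rangle^2\le6n$. Since $\nu(\sigma)\ge1$, the information in the labels is at most

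$$C\lambda\sigma^{-2}\{\nu(\sigma)+1\}\le C\lambda n/\varsigma\le C/\rho^2.$$

Apply (T4) and sum over $j$.

**Condition 2.** Use the uniform prior, and reveal $\varepsilon$ as well. The posterior $\varpi$ is proportional to $\mathcal L$ on the part of the cube that reproduces the labels. By Lemma 2(a), this part contains $v+K$, where

$$K=\{w:\ |w_j|<\rho-|v_j|\text{ for all }j,\ \ |\langle w,W_i\rangle|<\delta_i\text{ for all }i\le n\}.$$

The set $K$ is symmetric, and $|w|^2\le k\rho^2$ on it. Pairing $w$ with $-w$ and using $\cosh\ge1$ removes the linear term of $\log\mathcal L$. Therefore

$$\frac1{\varpi(v)}\ge\int_K\frac{\mathcal L(v+w)}{\mathcal L(v)}\,dw\ge\mathrm{vol}(K)\,e^{-\Theta}.$$

Here $\Theta=0$ if $\iota=0$, and $\Theta=k\rho^2\sum_i\xi_i^2/(2\lambda)$ if $\iota=1$. In both cases $\mathbb E\Theta\le k$.

Let $\chi(z)=-\log\mathbb P(|\mathcal N(0,1)|<z)$, which is decreasing and integrable on $(0,\infty)$. Compare Lebesgue measure with $\mathcal N(0,\rho^2I_k)$ and use (T3):

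$$\log\mathrm{vol}(K)\ge\frac k2\log(2\pi\rho^2)-\sum_j\chi\Big(1-\frac{|v_j|}\rho\Big)-\sum_{i\le n}\chi\Big(\frac{\delta_i}{\rho|W_i|}\Big).\tag{4}$$

The first sum has mean $k\int_0^1\chi$. Given $(v,W_i,\varepsilon_i,U_{-i})$, the variable $U_i$ is Gaussian with variance at least $(1+\iota|v|^2/\lambda)^{-1}\ge1/2$. By Lemma 2(b), the conditional probability that $\delta_i\le z$ is at most $4Hz$. So the second sum has mean at most

$$4nH\rho\,\mathbb E|W_1|\int_0^\infty\chi\le CnH\rho\sqrt{k\lambda}\le Ck.$$

Hence $-\mathbb E\log\varpi(v)\ge\frac k2\log(2\pi\rho^2)-Ck$, and (T5) applies.

**Condition 3.** Use the uniform prior, and reveal $\varepsilon$ and $U$. The posterior is uniform on the section of the cube by $v+E$, where $E=\{W_1,\dots,W_n\}^\perp$ has dimension $n$. The section contains

$$v+\{w\in E:|w_j|<\rho-|v_j|\text{ for all }j\}.$$

A standard Gaussian vector in $E$ has coordinates of variance at most one. So (4) holds in $E$, with $n/2$ in place of $k/2$ and without the last sum. Apply (T5) in dimension $n=k/2$. ∎

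### D.2 From Raw Responses to Ranks

**Lemma 3.** *Fix a prior on $(\Gamma,\beta)$. Suppose that every randomized estimator based on the curves and the ranks has Bayes risk at least $r_0$. Then, for every estimator based on the curves and the raw responses, the supremum of its Bayes risk over smooth strictly increasing $f:\mathbb R\to(0,1)$ is at least $r_0$.*

*Proof.* Fix the estimator and $\eta>0$. Choose disjoint compact intervals $I_1<\dots<I_T$ such that, with probability at least $1-\eta$, the $U_i$ fall in $n$ distinct ones. Let $O$ be the set of occupied indices. Below, $o$ ranges over the $n$-sets with $\mathbb P(O=o)>0$.

Let $\zeta_1<\zeta_2<\cdots$ be independent variables, uniform on disjoint nondegenerate compact subintervals of $(0,1)$. Each $n$-set $E\subset\mathbb N$ defines a randomized rank-based rule: run the estimator on the responses $(\zeta_l)_{l\in E}$, arranged in the observed order. Let $r(E,o)\in[0,1]$ be its expected loss given $O=o$.

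Colour $E$ by the vector $(\lfloor r(E,o)/\eta\rfloor)_o$. There are finitely many colours. By Ramsey's theorem there are $l(1)<\dots<l(T)$ all of whose $n$-subsets have the same colour. Let $E_0$ be one of these subsets.

Define $f(u)=\zeta_{l(j)}+\epsilon u$ on $I_j$. For small $\epsilon>0$, this extends to a smooth strictly increasing map into $(0,1)$. Condition on everything except $\zeta$, with $O=o$. For small $\epsilon$, the law of the responses is then within total variation $\eta$ of the law used by the rule $l(o)$. The Bayes risk, averaged over $\zeta$, is therefore at least

$$\sum_o\mathbb P(O=o)\,r(l(o),o)-\eta\ge\sum_o\mathbb P(O=o)\,r(E_0,o)-2\eta\ge r_0-3\eta.\qquad\blacksquare$$

### D.3 Proof of Theorem 2

Let $P_v$ project onto $\mathrm{span}\{\beta_v\}$. Then

$$\|P_v-P_{v'}\|=\frac{\|\beta_v\wedge\beta_{v'}\|}{\|\beta_v\|\|\beta_{v'}\|}\ge\frac{|v-v'|}2.$$

Given $\widehat{\mathcal S}$, let $\widehat v$ minimize $\|P_{\widehat{\mathcal S}}-P_v\|$ over the cube. Then $|\widehat v-v|\le4\|P_{\widehat{\mathcal S}}-P_v\|$. So Proposition 1 also bounds the Bayes risk for our loss.

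Suppose that $\mathsf V(m_*)\ge\mathsf B(m_*)$, and take $k=m_*$. Use the fixed basis if the first term of $\mathsf B(k)$ is the larger one, and the moving basis otherwise. Choose $k\rho^2=2^{-2\alpha_2-1}\mathsf B(k)$. This is admissible, and it gives

$$\lambda\rho^2\le\max\{\varsigma/n,\ k/(nH)^2\}.$$

If $H\sigma<1/n$, then $\varsigma/n\le2/(nH)^2\le k/(nH)^2$. Thus Condition 1 or 2 holds, and the Bayes risk is at least $c\mathsf B(m_*)\ge cR_H$.

Otherwise $R_H\le Cn^{1-2\alpha_2}$ by Lemma 1, and we use Condition 3 with $\rho=(4n)^{-\alpha_2}$. This proves (i). For equal slicing with $H=n$ the labels are the ranks, so Lemma 3 gives (ii). ∎

## E Proof of Theorem 3

### E.1 The Program in Finite Dimension

In this subsection $X_i\sim\mathcal N(0,I_p)$, $|\theta|=1$, $x_i=\langle\theta,X_i\rangle$ and $U_i=x_i+s\varepsilon_i$, with $0\le s\le s_0$. Constants may depend on $s_0$. Run Steps 3 and 4 of Algorithm 1 over $b\in\mathbb R^p$. Write $\widehat b\propto\theta+\widehat w$ with $\widehat w\perp\theta$, and set $|\widehat w|=\infty$ if $\widehat b\perp\theta$.

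**Proposition 2.** *There is $c_0>0$ such that, for $n\ge C$ and $p\le c_0n$,*

$$\mathbb E\min\{1,|\widehat w|^2\}\le C\Big\{\frac pn\Big(s^2+\frac sH\Big)+\Big(\frac p{nH}\Big)^2\Big\}.$$

Let $D(y)=\mathrm{dist}(y,\mathcal C)$. Let $J_r$ be the largest number of disjoint pairs $(i,j)$ with $\ell_i<\ell_j$ and $x_j-x_i\le r$. We first prove three lemmas.

**Lemma 4.** $\mathbb ED(x)^2\le Cs^2\nu(s)$.

*Proof.* Set $u_i=x_i$ if $s|\varepsilon_i|<\delta_i$, and $u_i=U_i$ otherwise. By Lemma 2(a), $u\in\mathcal C$. Hence $D(x)^2\le s^2\sum_i\varepsilon_i^21\{\delta_i\le s|\varepsilon_i|\}$. Apply Lemma 2(b) to $U_i$ given $(\varepsilon_i,U_{-i})$. ∎

**Lemma 5.** *For $r>0$, $\ \mathbb P\{J_r<c\nu(r+s)\}\le Ce^{-c\nu(r+s)}$.*

*Proof.* We first count disjoint pairs in different slices whose $U$-values differ by at most $r+s$. Represent the order statistics as $U_{(j)}=\sqrt{1+s^2}\,\Phi^{-1}(S_j/S_{n+1})$, where $\Phi$ is the standard normal distribution function and the $S_j$ are partial sums of standard exponential variables. With probability $1-Ce^{-cn}$,

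$$U_{(j')}-U_{(j)}\le C_1(S_{j'}-S_j)/n\qquad\text{for all }n/4\le j<j'\le3n/4.$$

It therefore suffices to find pairs of such ranks with $S$-gap at most $z=n(r+s)/C_1$.

Take every second integer $h\in[H/3,H/2]$, starting with the first. There are $T\ge cH$ of them. With $w=\lceil n/(8H)\rceil$, the windows $(n_h-w,n_h+w]$ are disjoint and lie in $[n/4,3n/4]$.

If $z\le8$, use the pairs $(n_h,n_h+1)$. They succeed independently with probability $1-e^{-z}\ge z/9$. By Chernoff's bound, at least $cTz$ succeed with probability $1-e^{-cTz}$.

If $z>8$, put $k=\min\{w,\lfloor z/8\rfloor\}$ and use the pairs $(n_h-k+i,n_h+i)$ for $1\le i\le k$. All $k$ pairs in a window succeed unless $S_{n_h+k}-S_{n_h-k}>8k$. This has probability at most $4^ke^{-4k}\le e^{-2k}$. The probability that at least half of the windows fail is at most $2^Te^{-kT}\le e^{-0.3kT}$.

Both cases give $c\nu(r+s)$ pairs with the required probability. Given $U$, the $x_i$ are independent with laws $\mathcal N\big(U_i/(1+s^2),\,s^2/(1+s^2)\big)$. Each of the pairs thus satisfies $x_j-x_i\le r$ independently, with probability at least $\Phi(-1)$. A further Chernoff bound finishes the proof. ∎

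**Lemma 6.** *For $g\sim\mathcal N(0,I_n)$, $\ \mathbb E_gD(x+rg)^2\ge D(x)^2+cr^2J_r$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal C$. The function $D^2$ has the Lipschitz gradient $2(y-\Pi y)$, so the heat equation gives

$$\mathbb E_gD(x+rg)^2-D(x)^2=\int_0^{r^2}\mathbb E_g\big[n-\mathrm{div}\,\Pi(x+\sqrt t\,g)\big]\,dt.$$

Near almost every $y$, the map $\Pi$ is the orthogonal projection onto the span of a face of $\mathcal C$. That span consists of the vectors that are constant on the blocks of some partition of $\{1,\dots,n\}$. So $n-\mathrm{div}\,\Pi(y)$ equals $n$ minus the number of blocks. This is at least half the number of indices in non-singleton blocks.

Singletons are not moved by $\Pi$. If $\ell_i<\ell_j$ and $y_i>y_j$, at least one of $i,j$ must move. For $t\ge r^2/2$, each of the $J_r$ pairs is inverted in $x+\sqrt t\,g$ with probability at least $\Phi(-1)$. Thus the integrand is nonnegative, and it is at least $\Phi(-1)J_r/2$ on $[r^2/2,r^2]$. ∎

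**Proof of Proposition 2.** The case $p=1$ is trivial. For $v\perp\theta$, write $(\langle v,X_i\rangle)_i=Wv$. The matrix $W$ is standard Gaussian and independent of $(x,\varepsilon)$, and hence of $\mathcal C$ and $a$.

*Normalization.* The vector $a$ has $k\in[n/4,n/2]$ negative entries, and it maximizes $\langle a,U\rangle$ among sign vectors with $k$ negative entries. This maximum is $\sqrt n$-Lipschitz in $U$. Pairing off $2k$ observations shows that its mean is at least $k\,\mathbb E|U_1-U_2|\ge n/4$.

Given $U$, the variable $A_0=\langle a,x\rangle$ is Gaussian with mean $\langle a,U\rangle/(1+s^2)$ and variance at most $n$. So for small $c_0$, the event

$$\mathcal E=\{A_0\ge cn,\ \ |x|\le2\sqrt n,\ \ |W^\top a|\le A_0/2\}$$

has probability at least $1-Ce^{-cn}$. Put $t(v)=1-\langle a,Wv\rangle/A_0$. On $\mathcal E$ we have $A_0\widehat b=t(\widehat v)\theta+\widehat v$, where $\widehat v$ minimizes the convex function

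$$F(v)=D(t(v)x+Wv).$$

If $|\widehat v|\le1$, then $t(\widehat v)\ge1/2$. Hence $\min\{1,|\widehat w|^2\}\le4\min\{1,|\widehat v|^2\}$ on $\mathcal E$.

*A uniform bound on a sphere.* Fix $r>0$, condition on $(x,\varepsilon)$, and let $Z_v=D(x+Wv)$ for $|v|=r$. If $|v|=|v'|$, then $W(v+v')$ and $W(v-v')$ are independent. Given the first, $Z_v-Z_{v'}$ is an odd $1$-Lipschitz function of the second. So (T2) applies.

Each $Z_v$ concentrates at scale $r$, and the Poincaré inequality gives $\mathbb EZ_v\ge(\mathbb EZ_v^2)^{1/2}-r$. On $\mathcal E$ we also have $|F(v)-Z_v|\le Cr|W^\top a|/\sqrt n$. Together with Lemma 6, these facts give, on $\mathcal E$,

$$\inf_{|v|=r}F(v)\ge\sqrt{D(x)^2+cr^2J_r}-r\,\Xi_r.$$

Here $\Xi_r\ge0$ satisfies $\mathbb P\{\Xi_r>C(\sqrt p+z)\mid x,\varepsilon\}\le Ce^{-z^2}$ for all $z\ge0$. In particular, every $\Xi_r$ is conditionally stochastically dominated by one variable $\bar\Xi$ that is independent of $(x,\varepsilon)$ and has $\mathbb E\bar\Xi^2\le Cp$.

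*Integration.* If $|\widehat v|\ge r$, convexity gives a point of the sphere at which $F\le F(0)=D(x)$. Squaring the last display then yields

$$cJ_r\le\Xi_r^2+2D(x)\,\Xi_r/r.$$

Let $r_1=C_2p/(nH)$ with $C_2$ large, and take $c_0\le1/C_2$. For $r\ge r_1$ we have $\nu(r+s)\ge C_2p$. Lemma 5 and the tail bound for $\Xi_r$ give

$$\mathbb P(|\widehat v|\ge r,\ \mathcal E)\le Ce^{-c\nu(r)}+\mathbb P\{D(x)\bar\Xi\ge cr\,\nu(r+s)\}.$$

The last term vanishes when $s=0$. Integrate against $2r\,dr$ over $[r_1,1]$ and use Lemma 4:

$$\mathbb E\min\{1,|\widehat w|^2\}\le C\Big\{r_1^2+\frac1{(nH)^2}+e^{-cn}+\frac{ps^2}{\nu(s)}\Big\},$$

where the last term is absent if $s=0$. Finally, $s^2/\nu(s)=\max\{s^2,s/H\}/n$ and $e^{-cn}\le C/(nH)^2$. ∎

### E.2 The Estimated Subspace

Put $\tau=m^{-\alpha_1}$, and let $Q$ project onto $\widehat{\mathcal H}^\perp$.

**Lemma 7.** *Let $m=\lceil c_1m_*\rceil$ with $c_1$ small. There is an event $\mathcal G$, determined by the extra curves and of probability at least $1-e^{-cN}$, on which*

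$$\langle\Gamma u,u\rangle\ge\tau\|u\|^2\ \text{ for }u\in\widehat{\mathcal H},\qquad\dim\widehat{\mathcal H}\le Am,\qquad\|(\Gamma+\tau)^{1/2}Q\|^2\le6\tau.$$

*Moreover, $\mathbb E[\|Q\beta\|^21_{\mathcal G}]\le C\mathsf B(m)$.*

*Proof.* The operator $\Gamma(\Gamma+\tau)^{-1}$ has norm at most one and trace at most $Cm$. By (T1), the event

$$\mathcal G=\{\tfrac12(\Gamma+\tau)\preceq\widetilde\Gamma+\tau\preceq\tfrac32(\Gamma+\tau)\}$$

has the stated probability. We have $\widetilde\Gamma+\tau\succeq3\tau$ on $\widehat{\mathcal H}$ and $\widetilde\Gamma+\tau\preceq3\tau$ on its complement. This gives the first and third bounds. The second follows from the first and the min–max principle.

Let $\beta'$ be the part of $\beta$ on the eigenfunctions with $\lambda_j\ge4\tau$. Then $\|\beta-\beta'\|^2\le Cm^{1-2\alpha_2}$. For $u$ in the span of these eigenfunctions,

$$Qu=Q(\Gamma-\widetilde\Gamma)\Gamma^{-1}u+\widetilde\Gamma Q\Gamma^{-1}u.$$

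Iterate this identity, as in the usual series solution of a Sylvester equation. Since $\|\widetilde\Gamma Q\|\le2\tau$, on $\mathcal G$ we obtain

$$\|Q\beta'\|\le\sqrt{6\tau}\sum_{l\ge0}(2\tau)^l\big\|(\Gamma+\tau)^{-1/2}(\Gamma-\widetilde\Gamma)\Gamma^{-l-1}\beta'\big\|.$$

For fixed $u$, Gaussian fourth moments give

$$\mathbb E\|(\Gamma+\tau)^{-1/2}(\Gamma-\widetilde\Gamma)u\|^2\le Cm\langle\Gamma u,u\rangle/N.$$

Also $(2\tau)^l\|\Gamma^{-l-1/2}\beta'\|\le2^{-l}\|\Gamma^{-1/2}\beta'\|$. By Minkowski's inequality,

$$\mathbb E[\|Q\beta'\|^21_{\mathcal G}]\le\frac{Cm\tau}N\|\Gamma^{-1/2}\beta'\|^2\le\frac{Cm^{1-\alpha_1}}N\sum_{j\le Cm}j^{\alpha_1-2\alpha_2}.$$

There are three cases.

- If $2\alpha_2>\alpha_1+1$, the right side is at most $Cm^{1-\alpha_1}/N$.
- If $2\alpha_2<\alpha_1+1$, it is at most $C(m/N)m^{1-2\alpha_2}$.
- If $2\alpha_2=\alpha_1+1$, it is at most $C\{m\log(2m)/N\}m^{1-2\alpha_2}$. Here $\mathsf V(m_*)\le C\mathsf B(m_*)$ implies $m_*^{\alpha_1+2}n^{-4}\le Cm_*^{-\alpha_1}$. So $m\le Cn^{2/(\alpha_1+1)}$, and $m\log(2m)\le CN$.

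In each case the bound is at most $C\mathsf B(m)$. ∎

### E.3 Proof of Theorem 3

Condition on the extra curves, assume that $\mathcal G$ holds, and put $\eta=\|Q\beta\|$. Let $\beta_0$ be the projection of $\beta$ onto $\widehat{\mathcal H}$ for the inner product $\langle\Gamma\cdot,\cdot\rangle$. By Lemma 7,

$$\|\Gamma^{1/2}(\beta-\beta_0)\|^2\le\|\Gamma^{1/2}Q\beta\|^2\le6\tau\eta^2.$$

The vector $\beta_0-(I-Q)\beta$ is the same projection applied to $Q\beta$. Its squared norm is at most $\tau^{-1}\|\Gamma^{1/2}Q\beta\|^2\le6\eta^2$. Hence $\|\beta-\beta_0\|\le C\eta$.

If $\eta$ exceeds a small constant, the loss is at most $1\le C\eta^2$. Otherwise $\omega=\|\Gamma^{1/2}\beta_0\|\asymp1$, because Assumptions 1 and 2 give $\|\Gamma^{1/2}\beta\|\asymp1$.

The variable $\langle\beta-\beta_0,X\rangle$ is Gaussian and independent of all $\langle u,X\rangle$ with $u\in\widehat{\mathcal H}$, so it can be absorbed into the noise. In a $\Gamma$-orthonormal basis of $\widehat{\mathcal H}$, after dividing $U$ by $\omega$, we are exactly in the setting of Proposition 2, with

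$$p\le Am\le c_0n,\qquad s^2\le C(\sigma^2+\tau\eta^2).$$

Thus $\widehat b\propto\beta_0+w$ with $\|w\|^2\le\omega^2|\widehat w|^2/\tau$. Since $\|\beta\|\ge1$, the loss is at most

$$\min\{1,\|\beta-\beta_0-w\|^2\}\le C\eta^2+C\tau^{-1}\min\{1,|\widehat w|^2\}.$$

By Proposition 2, its conditional mean is at most

$$C\Big\{\eta^2+\mathsf V(m)+\eta\,\frac{m}{nH\sqrt\tau}\Big\}\le C\{\eta^2+\mathsf V(m)\}.$$

Take expectations and use Lemmas 7 and 1:

$$\mathbb E\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|^2\le C\{\mathsf B(m)+\mathsf V(m)\}+e^{-cN}\le C\mathsf B(m_*)\le CR_H.\qquad\blacksquare$$
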